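# Parity effects in local likelihood estimation of Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Lee and Park (2006) estimate the Kullback–Leibler divergence between a density and a parametric model by fitting that same model locally. We ask whether a model can measure its own misfit in this way. We treat the Hjort–Jones local likelihood, smooth positive densities on a compact interval, $p$-parameter exponential families of Chebyshev type, and bandwidths with $h\to0$ and $nh^{2p-1}/\log n\to\infty$. The answer depends on the parity of $p$. For odd $p$, and only then, a bias of order $h^{p-1}$ occurs, and it occurs at densities arbitrarily close to any member of the model. For $p=1$ it makes the estimators converge to negative numbers at such densities. We also find the exact rates when the model is true. The limit is normal for even $p$, while for odd $p$ there is a phase transition at $h\asymp n^{-1/(2p+3)}$, with a non-normal critical law. If $nh^{2p+1}\to\infty$, a mass correction gives a consistent test with a parameter-free null limit for every $p$.

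**Keywords** Local likelihood · Kullback–Leibler divergence · Chebyshev system · Goodness-of-fit · Non-normal limit

## 1 Introduction

A local likelihood density estimator fits a parametric 'vehicle' model near each point. According to the small bandwidth theory of Hjort and Jones (1996) and Park et al. (2002), a vehicle with $p$ parameters acts much like a local polynomial of degree $p-1$. This presupposes that the vehicle can match $p$ Taylor coefficients of the true density. Hjort and Jones (1996, Sects. 3.1 and 3.3) assume that the density is within reach of the model and, for $p=1$, that the weight function, here the score, is nonzero at the point of estimation. Matching is automatic for log-polynomial vehicles with a free intercept, as in Loader (1996), Gao et al. (2016) and Strähl et al. (2018). It need not be automatic when every member of the vehicle must integrate to one.

The distinction matters in the problem of Lee and Park (2006). For a density $g$ and a model $\mathcal F=\{f(\cdot,\theta)\}$, they estimate the minimal Kullback–Leibler (KL) divergence

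$$D=\min_\theta\int g(x)\log\frac{g(x)}{f(x,\theta)}\,dx,\tag{1}$$

with $\mathcal F$ itself as the vehicle. Their root-$n$ limit theorems assume that a Wronskian matrix of the scores is invertible at every point, which is their condition (C7). They leave open the rate and the limit law when $g\in\mathcal F$ (their Remark 2.2). We ask a prior question: is a probability model flexible enough, locally, to measure its own distance from the truth?

Related results do not decide this. Holzmann and Meister (2026) obtain root-$n$ normal limits for a two-sample KL estimator built from local polynomials. Sreekumar et al. (2022) derive quadratic null limits for KL divergences of estimated probability densities that converge weakly in $L^2$. The statistics of Bickel and Rosenblatt (1973) and Fan et al. (2001) are also asymptotically quadratic, with fluctuations of order $n^{-1}h^{-1/2}$. None of these works involves a normalisation constraint on each local fit.

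We answer the question for smooth exponential families of Chebyshev type on a compact interval, with $g$ smooth and positive, $h\to0$ and $nh^{2p-1}/\log n\to\infty$. For even $p$ the vehicle can always match $p$ Taylor coefficients. For odd $p$ the last coefficient has a ceiling, and every member of $\mathcal F$ touches its ceiling at exactly one point. Theorem 2.1 gives the resulting bias. Theorem 2.2 gives the null limits, which are governed by the total mass of the density estimator and, for odd $p$, depend on the contact point. Theorem 2.3 shows how to recover a standard test.

Section 2 contains the results, Sect. 3 evaluates them in an example, and the Appendix contains the assumptions and proofs.

## 2 Estimation with the model as vehicle

Let $\mathcal F$ consist of the densities

$$f(z,\theta)=\mu(z)\exp\{t(z)^{\mathrm T}\theta-\psi(\theta)\},\qquad z\in[0,1],\quad\theta\in\mathbb R^p.\tag{2}$$

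Write $f_G$ for the member that attains (1), and $V$ for the span of $1,t_1,\dots,t_p$. By *Chebyshev type* we mean that no nontrivial combination of these functions has more than $p$ zeros, counted with multiplicity. This covers $t(z)=(z,\dots,z^p)$. After rescaling, it covers the normal, gamma and generalised inverse Gaussian families truncated to a compact interval inside their support.

For each $x$ there is a unique basis $w_{0,x},\dots,w_{p,x}$ of $V$ such that

$$w_{j,x}(z)=(z-x)^j+O(|z-x|^{p+1}).\tag{3}$$

For a given $\theta$, put $m_j(x)=E_\theta w_{j,x}(X)$. In the polynomial case $m_j(x)=E_\theta(X-x)^j$.

**Proposition 2.1** *Assume (A1) of the Appendix. The matrix formed by the score $t-\psi'(\theta)$ and its first $p-1$ derivatives at $x$ is singular exactly when $m_p(x)=0$. For even $p$, $m_p>0$ on $[0,1]$. For odd $p$, $m_p$ has exactly one zero $x_0$. It lies in $(0,1)$, and $m_p'(x_0)=-p\,m_{p-1}(x_0)<0$.*

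Thus, for odd $p$, condition (C7) of Lee and Park fails at every member of the model. For orthogonal polynomials, this parity property of Wronskians goes back to Karlin and Szegő (1960/61). For odd $p$ we write

$$m=m_{p-1}(x_0),\qquad \sigma^2=E_\theta\, w_{p,x_0}(X)^2 .$$

### 2.1 Definition of estimators

Let $K_h=h^{-1}K(\cdot/h)$, and let $\widehat\theta_n(x)$ maximise

$$\frac1n\sum_{i=1}^nK_h(X_i-x)\log f(X_i,\theta)-\int_0^1K_h(z-x)f(z,\theta)\,dz.\tag{4}$$

This is the Hjort–Jones member of the class of Eguchi and Copas (1998), and the one that Lee and Park used numerically. We do not treat the other members. With probability tending to one a maximiser exists at every $x$, and any measurable choice is allowed.

Put $\widehat g_n(x)=f(x,\widehat\theta_n(x))$, and let $\widehat f_n$ be the global maximum likelihood fit. A subscript $-i$ indicates that $X_i$ is omitted. The estimators of Lee and Park are

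$$\widehat D_{1n}=\int\widehat g_n\log\frac{\widehat g_n}{\widehat f_n},\qquad \widehat D_{2n}=\frac1n\sum_{i=1}^n\log\frac{\widehat g_{n,-i}(X_i)}{\widehat f_{n,-i}(X_i)}.\tag{5}$$

We also use the usual extension of the KL divergence to unnormalised densities,

$$\widehat D_{3n}=\widehat D_{1n}-\int\widehat g_n+1\ \ge 0.\tag{6}$$

Let $P_j$ be the monic orthogonal polynomials for the symmetric weight $K$, and set

$$\gamma_j=\int P_j^2K,\qquad \kappa=P_{p-1}(0),\qquad K^*(u)=K(u)\sum_{j<p}P_j(0)P_j(u)/\gamma_j .$$

For odd $p$, $\kappa$ is nonzero with sign $(-1)^{(p-1)/2}$. The function $K^*$ is the equivalent kernel of local polynomial fitting of degree $p-1$.

### 2.2 Theoretical properties for a general density

For odd $p$ and $0<x<1$ define

$$(p-1)!\,\Delta(x)=(\log g)^{(p-1)}(x)-\max_\theta\,\partial_x^{p-1}\log f(x,\theta),\tag{7}$$

where the maximum is over those $\theta$ with $\partial_x^j\log f(x,\theta)=(\log g)^{(j)}(x)$ for $0\le j\le p-2$. We show that the maximum is attained and that the positive part $\Delta_+$ is bounded. For $p=1$, $\Delta=\log(g/\bar f)$, where $\bar f(x)=\sup_\theta f(x,\theta)$ is the envelope of the model. For even $p$ put $\Delta=0$.

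It is proved in the Appendix that

$$h^{1-p}\log\{\widehat g_n(x)/g(x)\}\longrightarrow-\kappa\,\Delta_+(x)\tag{8}$$

in probability, uniformly on compact subsets of $(0,1)$. This leads to the first theorem.

**Theorem 2.1** *Assume (A1)–(A4). If $p\ge2$, then in probability*

$$\frac{\widehat D_{1n}-D}{h^{p-1}}\to-\kappa\int\Delta_+\Big(1+\log\frac g{f_G}\Big)g,\qquad \frac{\widehat D_{2n}-D}{h^{p-1}}\to-\kappa\int\Delta_+\,g .$$

*If $p=1$ and $g^*=\min(g,\bar f)$, then in probability*

$$\widehat D_{1n}\to D_1=\int g^*\log\frac{g^*}{f_G},\qquad \widehat D_{2n}\to D_2=D-\int\Delta_+\,g .$$

*Here $D_1\le D_2$, and each estimator is consistent if and only if $g\le\bar f$.*

If $\Delta$ is positive somewhere, then $\sqrt n\,|\widehat D_{2n}-D|\to\infty$ for every bandwidth allowed by (A4). Undersmoothing within this range therefore cannot give a valid root-$n$ confidence interval. For $p=3$ the bias has order $h^2$, whereas the regular theory of Hjort and Jones gives $h^4$.

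Such densities lie next to every point of the model. Let $p$ be odd, fix $\theta$ and $\varphi\in C^\infty[0,1]$, and take $g\propto f(\cdot,\theta)e^{\eta\varphi}$. Define the nonzero linear functional

$$\mathcal L(\varphi)=\sum_{j<p}\frac{\varphi^{(j)}(x_0)}{j!}\,m_j(x_0)-E_\theta\varphi(X).$$

If $\mathcal L(\varphi)>0$, then as $\eta\downarrow0$,

$$\int\Delta_+\,g\ \sim\ \frac{4\sqrt2\,\sigma f(x_0,\theta)}{3pm^2}\,\{\eta\mathcal L(\varphi)\}^{3/2}.\tag{9}$$

Since $D=O(\eta^2)$, we obtain the following consequence.

**Corollary 2.1** *Assume (A1)–(A4) with $p=1$, and let $\varphi(x_0)>E_\theta\varphi(X)$. For every sufficiently small fixed $\eta>0$, both $\widehat D_{1n}$ and $\widehat D_{2n}$ have strictly negative limits under $g\propto f(\cdot,\theta)e^{\eta\varphi}$.*

A test that rejects when either estimator exceeds a critical value tending to zero thus has limiting power zero, at nearby alternatives in a half-space of directions.

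### 2.3 Theoretical properties when the model is true

Now let $g\in\mathcal F$, and compute $x_0$, $m$ and $\sigma$ under $g$. Put $\tau_n=0$ for even $p$, and

$$\tau_n=\frac{\sigma^2}{2m\{g(x_0)\,nh^{2p+3}\}^{1/2}}\tag{10}$$

for odd $p$. To first order, both estimators merely record the error in the total mass of $\widehat g_n$:

$$\widehat D_{jn}=\int\widehat g_n-1+o_p\big[\{h(1+\tau_n)/n\}^{1/2}\big],\qquad j=1,2.\tag{11}$$

Part of this error arises at the endpoints. For $s\ge0$, let $K_s^*$ be defined like $K^*$ but from the weight $K1_{[-s,1]}$, and put

$$\chi_B(y)=\int_0^\infty K_s^*(y-s)\,ds-1,\qquad \sigma_B^2=\{g(0)+g(1)\}\int_0^\infty\chi_B^2 .$$

Note that $\chi_B(y)=0$ for $y\ge2$.

For odd $p$ the rest arises at $x_0$. Index vectors by $0,\dots,p$. Let $v(u)=(1,u,\dots,u^p)^{\mathrm T}$ and $N=\int vv^{\mathrm T}K$. For a two-sided Brownian motion $W$, put

$$\mathcal Z(s)=N^{-1}\int K(y-s)v(y-s)\,dW(y).$$

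Let $\Pi_{s,\tau}(z)$ be the zeroth coordinate of the point nearest to $z$, in the norm $(z^{\mathrm T}Nz)^{1/2}$, on the parabolic cylinder

$$\mathcal S_{s,\tau}=\{\beta\in\mathbb R^{p+1}:\ \beta_{p-1}-ps\beta_p+\tau\beta_p^2=0\}.$$

The nearest point is unique wherever the squared distance function is differentiable, hence for almost every $z$. In case of a tie take the smallest value. With $F_\tau(s,z)=\Pi_{s,\tau}(z)-\Pi_{s,0}(z)$ and $\rho^2=\gamma_p/\gamma_{p-1}$, define

$$\chi(y)=-\frac{\kappa}{\gamma_{p-1}}\int K(y-s)\,\frac{\rho^2P_{p-1}(y-s)-psP_p(y-s)}{\rho^2+p^2s^2}\,ds,\tag{12}$$

$$\Xi_\tau=\int\chi\,dW+\int_{-\infty}^\infty F_\tau(s,\mathcal Z(s))\,ds.\tag{13}$$

The last integral converges absolutely with probability one. Finally, let

$$C_K=\frac{2^{11/4}\,\Gamma(5/4)}{3p\sqrt\pi}\Big(\gamma_{p-1}^{-2}\int P_{p-1}^2K^2\Big)^{3/4}.$$

**Theorem 2.2** *Assume (A1)–(A4) and $g\in\mathcal F$, and let $j=1$ or $2$.*

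*(i) If $p$ is even, then $(n/h)^{1/2}\widehat D_{jn}\to N(0,\sigma_B^2)$ in distribution, and $\sigma_B>0$.*

*(ii) If $p$ is odd and $\tau_n\to\tau\in[0,\infty)$, then in distribution*

$$(n/h)^{1/2}\widehat D_{jn}\to\sigma_B\,\xi+g(x_0)^{1/2}\,\Xi_\tau ,$$

*where $\xi$ is standard normal and independent of $W$. For $\tau=0$ the limit is normal with positive variance. For $\tau>0$ it is not normal, and $E\exp(|\Xi_\tau|^\alpha)=\infty$ for every $\alpha>5/3$.*

*(iii) If $p$ is odd and $\tau_n\to\infty$, then in probability*

$$\{n/(h\tau_n)\}^{1/2}\widehat D_{jn}\to-\kappa\,C_K\,g(x_0)^{1/2}.$$

The non-normal case $h\asymp n^{-1/(2p+3)}$ is the bandwidth order that regular theory recommends for density estimation with odd $p$. For $p=1$ it is $h\asymp n^{-1/5}$, and the estimators have order $n^{-3/5}$.

In case (iii) the exact order is $n^{-3/4}h^{-(2p+1)/4}$. With probability tending to one, the estimators are then negative if $p\equiv1\pmod4$ and positive if $p\equiv3\pmod4$. In this case we identify only the leading term, and not the smaller fluctuations around it.

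Equation (11) suggests subtracting the mass error, which is what (6) does.

**Theorem 2.3** *Assume (A1)–(A4) and, if $p$ is odd, $nh^{2p+1}\to\infty$. If $g\in\mathcal F$, then in distribution*

$$h^{-1/2}\Big(2nh\,\widehat D_{3n}-\int K^{*2}\Big)\to N\Big(0,\ 2\int(K^**K^*)^2\Big).$$

*If $g\notin\mathcal F$, then $\widehat D_{3n}$ converges in probability to a positive number, which equals $D$ when $p\ge2$.*

Rejecting for large $\widehat D_{3n}$ is therefore consistent against every alternative satisfying (A2), including those of Corollary 2.1.

## 3 Numerical properties

Lee and Park simulated the model $N(\theta,1)$ with true density $g(x)=2\phi(x)\Phi(\beta x)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The envelope is $\bar f\equiv\phi(0)$. For every $\beta\ne0$ we have $g(0)=\phi(0)$ and $g'(0)\neq0$, so $g$ crosses the envelope.

Theorem 2.1 applies once the model and $g$ are truncated to $[-L,L]$. Table 1 gives the limits of $D$, $D_1$ and $D_2$ as $L\to\infty$ for their choice $\beta=1$. Here $D=\log2-1/2-1/(2\pi)$, and $\Delta(x)=\log\{2\Phi(x)\}-x^2/2$ is positive on approximately $(0,1.028)$. The last two entries were obtained by Simpson's rule.

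**Table 1** *True divergence and small bandwidth limits for $\beta=1$*

| $D$ | Limit of $\widehat D_{1n}$ | Limit of $\widehat D_{2n}$ |
|---|---|---|
| 0.0340 | −0.0315 | −0.0299 |

Both limits have about the right size and the wrong sign. For $\beta=0$, large $L$, the Epanechnikov kernel and $nh^5\to0$, Theorem 2.2(iii) gives $\widehat D_{jn}\approx-0.44\,(nh)^{-3/4}$. These are asymptotic values. They are not directly comparable with the simulation of Lee and Park, which used $n=400$, a normal kernel and bandwidths tuned to the true $D$.

## 4 Appendix

### A.1 Assumptions

(A1) The functions $\mu>0$ and $t$ are infinitely differentiable on $[0,1]$. No nontrivial combination of $1,t_1,\dots,t_p$ has more than $p$ zeros there, counted with multiplicity.

(A2) The $X_i$ are independent with density $g\in C^{p-1}[0,1]$, and $g>0$ on $[0,1]$.

(A3) $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$.

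(A4) $h\to0$ and $nh^{2p-1}/\log n\to\infty$.

Below, $C$ and $c$ denote positive constants that do not depend on $x$ or $n$, and $n$ is large. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $e_0,\dots,e_p$ for the unit vectors.

We say that sets $S_n$ converge to $S$ if every point of $S$ is a limit of points of $S_n$, and every cluster point of a sequence of points of $S_n$ lies in $S$. If, in addition, continuous objective functions converge locally uniformly, then cluster points of their maximisers over $S_n$ maximise the limit over $S$. This way of treating constrained likelihoods follows Chernoff (1954) and Geyer (1994).

### A.2 Proof of Proposition 2.1 and existence of (7)

By (A1), an element of $V$ is determined by its derivatives of orders $0,\dots,p$ at $x$. So the basis (3) exists and is smooth in $x$. The function $w_{p,x}$ has no zero other than $x$, and compactness gives

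$$c\le w_{p,x}(z)/(z-x)^p\le C.\tag{14}$$

The matrix in the proposition is singular exactly when some nonzero element of $V$ with mean zero vanishes to order $p$ at $x$. Such an element is a multiple of $w_{p,x}$, which proves the first claim. By (14), $m_p>0$ for even $p$, and $m_p(0)>0>m_p(1)$ for odd $p$.

Let $p$ be odd and $0<x<1$. Choose $\lambda$ so that $\widetilde w=w_{p-1,x}+\lambda w_{p,x}$ vanishes at $0$. It also has a zero of even order $p-1$ at $x$, and so has no others. Hence $\widetilde w>0$ almost everywhere. Taking expectations shows that $m_{p-1}>0$ at any zero of $m_p$.

Differentiating (3) shows that $\partial_xw_{p,x}+p\,w_{p-1,x}$ is a multiple of $w_{p,x}$. Therefore $m_p'=-pm_{p-1}<0$ at every zero of $m_p$, and the zero is unique. This proves the proposition.

Next put $\ell=\log(g/\mu)$, $q_x=\sum_{j<p}\ell^{(j)}(x)w_{j,x}/j!$ and

$$I_x(y,a)=\int\mu\exp(q_x+y\,w_{p-1,x}+a\,w_{p,x}).$$

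The members of $\mathcal F$ that match $\log g$ at $x$ up to order $p-2$ correspond to the solutions of $I_x(y,a)=1$.

If $p$ is even or $x\in\{0,1\}$, then $w_{p,x}$ has one sign, and $I_x(y,\cdot)$ is a strictly monotone map onto $(0,\infty)$. Every $y$ is then attainable.

Otherwise $I_x(y,\cdot)$ is strictly convex and tends to infinity in both directions. Its minimum $J_x(y)$ is convex in $y$. Because $\widetilde w>0$, $J_x$ is strictly increasing and tends to zero as $y\to-\infty$. Thus $J_x=1$ has a unique root, and the attainable $y$ are those not exceeding it. By (7) this root is $-\Delta(x)$.

At each $x\in[0,1]$ there is thus a solution of $I_x=1$ with $\partial_aI_x\ne0$. By the intermediate value theorem, bounded solutions exist at all nearby points. By compactness, solutions $(y_x,a_x)$ can be chosen bounded on $[0,1]$. In particular, $\Delta_+$ is bounded.

### A.3 Proofs of (8) and Theorem 2.1

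Let $v_x(u)$ have coordinates $h^{-j}w_{j,x}(x+hu)$, so that $v_x(u)=v(u)+O(h)$ for $|u|\le1$. In integrals over $z$, its argument is $(z-x)/h$. With $G$ and $G_n$ the true and empirical distributions, put

$$A_x=\int K_h(z-x)v_xv_x^{\mathrm T}\,dG,\qquad Z(x)=A_x^{-1}\int K_h(z-x)v_x\,d(G_n-G).$$

The eigenvalues of $A_x$ lie in $[c,C]$. Let $\epsilon=(nh)^{-1/2}$ and $\delta_n=\epsilon h^{1-p}$. Rosenthal's inequality, and Bernstein's inequality on a polynomially fine grid, give

$$\sup_xE|Z(x)|^k\le C_k\epsilon^k,\qquad \sup_x|Z(x)|=O_p(\epsilon\sqrt{\log n}).\tag{15}$$

Changing or deleting one observation moves $Z(x)$ by at most $C\epsilon^2$. Put $\eta_n=(\delta_n\sqrt{\log n})^{1/2}$, which tends to zero by (A4). Let $\mathcal E_n$ be the event that all $|Z(x)|$ and $|Z_{-i}(x)|$ are at most $\eta_nh^{p-1}$. Its probability tends to one.

Write a candidate density as $\mu\exp(q_x+\sum_jb_jh^{-j}w_{j,x})$, and call $b$ *feasible* if it integrates to one. With $\Upsilon(y)=e^y-1-y$, the criterion (4) equals, up to an additive constant,

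$$\Lambda(b)=b^{\mathrm T}A_xZ(x)-\int K_h(z-x)\,\Upsilon(b^{\mathrm T}v_x+q_x-\ell)\,dG.\tag{16}$$

Let $\omega_x$ be the supremum of $|q_x-\ell|$ over $|z-x|\le h$. It is $o(h^{p-1})$ uniformly. The function $\Lambda$ is concave, its gradient at $0$ is $O(|Z|+\omega_x)$, and its Hessian has eigenvalues in $[-C,-c]$ on the unit ball. Hence, if $b'$ is feasible and $|b'|+|Z|+\omega_x$ is small, feasible maximisers exist and all satisfy

$$|\widehat b|\le C(|b'|+|Z|+\omega_x).\tag{17}$$

Take $b'=h^{p-1}y_xe_{p-1}+h^pa_xe_p$. For $p\ge2$, (17) shows that $\widehat\beta=h^{1-p}\widehat b$ is uniformly bounded on $\mathcal E_n$. For $p=1$, existence and boundedness follow from $\Upsilon(y)\ge|y|-1$, which gives $\Lambda(b)\le C-c|b|$, together with $\Lambda(b')\ge-C$.

Now take $x_n\to x\in(0,1)$ and any samples in $\mathcal E_n$. The functions $h^{2-2p}\Lambda(h^{p-1}\beta)$ converge locally uniformly to

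$$-\tfrac12g(x)\int(\beta^{\mathrm T}v)^2K\quad(p\ge2),\qquad -g(x)\int\Upsilon(\beta^{\mathrm T}v)K\quad(p=1).$$

For bounded $\beta$, the integral of the candidate is $I_{x_n}(\beta_{p-1},\beta_p/h)\{1+O(h)\}$.

For even $p$, Sect. A.2 and the intermediate value theorem show that $0$ is a limit of feasible $\beta$. Hence $\widehat\beta\to0$.

For odd $p$, feasibility forces $\beta_p/h$ to be bounded, since $w_{p,x}$ takes both signs. So cluster points of feasible points lie in $\{\beta_p=0,\ \beta_{p-1}\le-\Delta(x)\}$. Conversely, each point of this set with strict inequality is a limit of feasible points, by the intermediate value theorem in $\beta_p/h$. The feasible sets therefore converge to this set. On it, the limit criterion has the unique maximiser given by $\beta^{\mathrm T}v=-\Delta_+(x)P_{p-1}$.

Put $r=\log(\widehat g_n/g)$, so that $r(x)=\widehat b_0$. We have shown that, on $\mathcal E_n$, $h^{1-p}r$ is bounded and converges to $-\kappa\Delta_+$ uniformly on compact subsets of $(0,1)$. The same holds for all $r_{-i}$ simultaneously. This proves (8).

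The global estimates, with or without an observation omitted, are uniformly root-$n$ consistent. Hence

$$\widehat D_{1n}=\int ge^r\Big(r+\log\frac g{f_G}\Big)+O_p(n^{-1/2}),\qquad \widehat D_{2n}=D+\frac1n\sum_ir_{-i}(X_i)+O_p(n^{-1/2}).$$

Since $n^{-1/2}=o(h^{p-1})$, bounded convergence and the law of large numbers give the stated limits. For $p=1$ we have $D_2-D_1=\int(g-\bar f)_+\log(\bar f/f_G)\ge0$, and both limits equal $D$ if $g\le\bar f$. Otherwise $D_2<D$. This completes the proof.

### A.4 Proof of (9)

After a shift of $a$,

$$\log J_x(y)=\min_a\log E_\theta\exp\Big\{\eta\sum_{j<p}\frac{\varphi^{(j)}(x)}{j!}w_{j,x}+y\,w_{p-1,x}+a\,w_{p,x}\Big\}-\log E_\theta e^{\eta\varphi}.$$

At $(x,y,\eta)=(x_0,0,0)$ the minimiser is $a=0$, the value is $0$, and the second derivative in $a$ is $\sigma^2$. So $\log J$ is smooth near this point. Its derivatives there in $y$ and $\eta$ are $m$ and $\mathcal L(\varphi)$. For $y=\eta=0$ it equals $-m_p(x)^2/(2\sigma^2)+o\{(x-x_0)^2\}$. Solving $J_x(-\Delta)=1$ gives

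$$m\Delta(x)=\eta\mathcal L(\varphi)-\frac{p^2m^2}{2\sigma^2}(x-x_0)^2+o\{\eta+(x-x_0)^2\}.$$

Outside any fixed neighbourhood of $x_0$ we have $|m_p|\ge c$. There $J_x(0)<1$, and hence $\Delta<0$, for all small $\eta$. Integrating the positive part proves (9).

### A.5 A linearisation under the model

From now on $g\in\mathcal F$, except in the last paragraph of Sect. A.8. Then $\ell\in V$, and we use $\ell$ in place of $q_x$ in (16). Now $0$ is feasible and $\omega_x=0$, so (17) gives $|\widehat b|\le C|Z|$.

The normal to the feasible set at $0$ is the vector $\nu$ with $\nu_j=h^{p-j}m_j(x)$. Put $d=d(x)=|m_p(x)|+h$. By Proposition 2.1, $|\nu|\asymp d$, where $d\asymp1$ for even $p$ and $d\asymp|x-x_0|+h$ for odd $p$. Writing $A=A_x$, define

$$H=I-\frac{A^{-1}\nu\nu^{\mathrm T}}{\nu^{\mathrm T}A^{-1}\nu},\qquad Y(x)=e_0^{\mathrm T}HZ(x),\qquad R=r-Y .$$

For odd $p$, symmetry of $K$ gives $e_0^{\mathrm T}N^{-1}e_p=0$. On $[h,1-h]$ we have $A=g(x)N+O(h)$, and therefore

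$$|e_0^{\mathrm T}A^{-1}e_p|\le Ch,\qquad |Y-Z_0|\le C|Z|\,h/d.\tag{18}$$

The next lemma is the main estimate. For odd $p$ the equation $I_x(y,a)=1$ can have two roots in $a$, and $\widehat\theta_n(x)$ may lie on the branch that does not pass through the true parameter. The lemma covers both branches.

**Lemma A.1** *Suppose that $\delta=h^{1-p}|Z(x)|\le\eta_n$. For every choice of maximiser,*

$$|R(x)|\le Ch\delta|Z|\quad(p\text{ even}),\qquad |R(x)|\le C|Z|\min(1,\delta/d^2)\quad(p\text{ odd}).\tag{19}$$

*Proof.* Write $\widehat q=\sum_j\widehat b_jh^{-j}w_{j,x}=q_-+a\,w_{p,x}$, where $q_-$ contains the terms with $j<p$. Then

$$\|q_-\|\le C\delta,\qquad |a|\le C\delta/h,\qquad \int e^{\widehat q}g=1 .$$

Let $\widehat m_j=\int w_{j,x}e^{\widehat q}g$ and $\widehat\nu_j=h^{p-j}\widehat m_j$. The $\widehat m_j$ are bounded, and $\widehat\nu\ne0$ since $\widehat m_0=1$. As $\nabla\Lambda(\widehat b)=A(Z-\widehat b)+O(|Z|^2)$, the Lagrange condition reads

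$$\widehat b=Z-\lambda A^{-1}\widehat\nu/|\widehat\nu|+O(|Z|^2),\qquad|\lambda|\le C|Z|.\tag{20}$$

If $\|\widehat q\|\le1$, then $\nu^{\mathrm T}\widehat b=h^p\int\widehat qg=O(h^p\|\widehat q\|^2)$ and $|\widehat m_j-m_j|\le C\|\widehat q\|$. Also $\widehat b-HZ=(I-H)\widehat b+H(\widehat b-Z)$ and $HA^{-1}\nu=0$. So in this case

$$|R|\le C\{h^p\|\widehat q\|^2/d+|Z|\sin\angle(\widehat\nu,\nu)+|Z|^2\}.\tag{21}$$

*Step 1.* Suppose that $p$ is even or that $x$ is within $h$ of an endpoint. After changing the signs of both $a$ and $w_{p,x}$ if necessary, we have $m_p\ge c$ and $w_{p,x}\ge-Ch^p$. Moreover $\int e^{aw_{p,x}}g=1+O(\delta)$.

If $a>0$, Jensen's inequality gives $a\le C\delta$. If $a<0$, then $|a|h^p\le C\delta$ yields

$$c\min(|a|,1)\le\int\big(1-e^{-|a|(w_{p,x})_+}\big)g\le C\delta .$$

In both cases $\|\widehat q\|\le C\delta$. For even $p$ it follows that $|\widehat\nu/\widehat m_p-\nu/m_p|\le Ch\delta$. Since $|Z|=h^{p-1}\delta\le h\delta$, (21) proves the first bound.

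*Step 2.* Let $p$ be odd. The bound $|R|\le C|Z|$ is immediate, so we may assume $\delta\le c_1d^2$. Here $c_1$ is a small constant, chosen after the small constant $c_0$ below.

Suppose that $\|\widehat q\|\le c_0d$. The constraint gives $|m_p\,a|\le C(\delta+\|\widehat q\|^2)$. Adding $h|a|\le C\delta$, we get $d\|\widehat q\|\le C(\delta+\|\widehat q\|^2)$. For small $c_0$ this implies $\|\widehat q\|\le C\delta/d$. Then $\sin\angle(\widehat\nu,\nu)\le|\widehat\nu-\nu|/|\nu|\le C\delta/d^2$. Since $h\le d$, each term of (21) is at most $C|Z|\delta/d^2$.

*Step 3.* Suppose instead that $\|\widehat q\|>c_0d$. By Step 1, $x\in[h,1-h]$. Since $\|\widehat q\|\le C\delta/h$, we have $hd\le C\delta\le Cc_1d^2$. For small $c_1$ this gives $|m_p|\ge d/2$.

The convex function $\Psi(y)=\log\int\exp(q_-+yw_{p,x})g$ satisfies $\Psi(a)=0$ and $\Psi'(a)=\widehat m_p$. By Hoeffding's lemma, $\Psi(y)\le C\delta+ym_p+Cy^2$. At $y=-m_p/(2C)$ this is at most $-cd^2$, if $c_1$ is small. Convexity now gives

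$$|\widehat\nu|\ge|\widehat m_p|\ge\frac{cd^2}{|a|+|y|}\ge\frac{chd^2}{\delta}.$$

By (18), $|e_0^{\mathrm T}A^{-1}\widehat\nu|\le Ch$. Hence (20) yields $|\widehat b_0-Z_0|\le C|Z|\delta/d^2$. The same bound holds for $|Y-Z_0|$, by (18) and $h/d\le C\delta/d^2$. ∎

We redefine $R(x)=0$ when $\delta>\eta_n$, and likewise $R_{-i}(x)$. This changes nothing on $\mathcal E_n$. The bounds (19) now hold for all samples, and $R_{-i}$ remains independent of $X_i$.

### A.6 Proofs of (11) and the limits in Theorem 2.2

*Reduction.* Let $u_n=\log(\widehat f_n/g)$. Then $\|u_n\|=O_p(n^{-1/2})$ and $\int gu_n=O_p(n^{-1})$. By (15), $\int r^2=O_p(\epsilon^2)$. Expanding $\int ge^r(r-u_n)$ and $\int g(e^r-1)$ shows that

$$\widehat D_{1n}=\int gY+\int gR+O_p(\epsilon^2)=\int\widehat g_n-1+O_p(\epsilon^2).\tag{22}$$

Write $Y(x)=\int k_n(x,z)\,d(G_n-G)(z)$, where $k_n(x,z)=K_h(z-x)e_0^{\mathrm T}HA^{-1}v_x$. The average $n^{-1}\sum Y_{-i}(X_i)$ is a U-statistic with projection $\int gY$. Its degenerate part has variance $O(n^{-2}h^{-1})$. Omitting an observation changes the global estimate by $O_p(n^{-1})$ uniformly in $i$, and $n^{-1}\sum u_n(X_i)=O_p(n^{-1})$. Therefore

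$$\widehat D_{2n}=\int gY+\frac1n\sum_iR_{-i}(X_i)+O_p(\epsilon^2).\tag{23}$$

Note that $(h/n)^{1/2}=h\epsilon$. In cases (i) and (ii), $\epsilon=o(h)$, so the $O_p(\epsilon^2)$ terms are negligible.

*The linear term.* The matrix $HA^{-1}$ is a Lipschitz function of $A$ and of the line spanned by $\nu$. If that line is spanned by $e_p$, the matrix is the inverse of the leading $p\times p$ block of $A$, padded with zeros. The angle between the two lines is $O(h/d)$. Hence, for $x\le1-h$,

$$h\,g(x)\,k_n(x,x+hu)=K^*_{x/h}(u)+O\{h/d(x)\},\tag{24}$$

and the reflected formula holds near $1$.

We have $\int gY=\int\chi_n\,d(G_n-G)$, where $\chi_n(z)=\int g(x)k_n(x,z)\,dx-1$ is uniformly bounded. By (24), $\chi_n(hy)$ and $\chi_n(1-hy)$ tend to $\chi_B(y)$, and $|\chi_n|\le Ch/d$ on $[2h,1-2h]$.

For odd $p$ and $x=x_0+hs$, we have $\nu/(hm)\to\nu_s=e_{p-1}-ps\,e_p$. Expanding $N^{-1}$ in the orthogonal polynomials, and using that $P_p$ is odd, gives

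$$\nu_s^{\mathrm T}N^{-1}v=\frac{P_{p-1}}{\gamma_{p-1}}-\frac{psP_p}{\gamma_p},\qquad \nu_s^{\mathrm T}N^{-1}\nu_s=\frac1{\gamma_{p-1}}+\frac{p^2s^2}{\gamma_p}.$$

Since $e_0=v(0)$ and $\int e_0^{\mathrm T}N^{-1}vK=1$, it follows that $\chi_n(x_0+hy)\to\chi(y)$.

By dominated convergence, $h^{-1}\operatorname{var}\chi_n(X_1)$ tends to $\sigma_B^2$ for even $p$, and to $\sigma_B^2+g(x_0)\int\chi^2$ for odd $p$. Put $L_n=(n/h)^{1/2}\int gY$. Its summands are $O(\epsilon)$, so the Lindeberg theorem applies. For even $p$ it gives $L_n\to N(0,\sigma_B^2)$. For odd $p$ it gives, jointly for finitely many $s$,

$$L_n\to\sigma_B\xi+g(x_0)^{1/2}\int\chi\,dW,\qquad \{nhg(x_0)\}^{1/2}Z(x_0+hs)\to\mathcal Z(s).\tag{25}$$

By (15) and (19), the terms involving $R$ in (22) and (23) have expected absolute value $O(h\epsilon\delta_n)$ for even $p$. For odd $p$ the bound is $O(\epsilon\delta_n/h)=O(h\epsilon\tau_n)$. This proves the limits in (i), and in (ii) with $\tau=0$.

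*The neighbourhood of $x_0$.* Let $p$ be odd and $\tau_n\to\tau\in(0,\infty]$. Redefine $\epsilon=\{nhg(x_0)\}^{-1/2}$ and $\delta_n=\epsilon h^{1-p}$, which alters only constants. Then $\tau_n=\sigma^2\delta_n/(2mh^2)$. Put $l=h$ if $\tau<\infty$, and $l=h\sqrt{\tau_n}$ if $\tau=\infty$. In both cases $l^2\asymp\delta_n\to0$.

Fix $s\ne0$, and write $x=x_0+ls$ and $b=\epsilon\beta$ with $\beta$ bounded. The coefficient of $w_{p,x}$ is $a=\delta_n\beta_p/h$, and the other terms are $O(\delta_n)$. We have

$$\log\int e^{aw_{p,x}}g\ge am_p(x)+c\min(a^2,|a|),\qquad m_p(x)=-pm\,ls+o(l).$$

Hence feasibility implies $a=O(l)$. For $a=O(l)$, Taylor expansion shows that the integral of the candidate is

$$1+m\delta_n\{\beta_{p-1}-ps(l/h)\beta_p+\tau_n\beta_p^2+o(1)\},\tag{26}$$

uniformly in such $\beta$.

If $\tau<\infty$, the feasible sets therefore converge to $\mathcal S_{s,\tau}$. Each point of the limit is approached by adjusting $\beta_{p-1}$. If $\tau=\infty$, the variable $y=\sqrt{\tau_n}\beta_p$ is bounded, and the constraint becomes $\beta_{p-1}-psy+y^2=o(1)$. The same adjustment shows that the sets converge to

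$$\mathcal S_{s,\infty}=\{\beta:\ \beta_p=0,\ \beta_{p-1}\le p^2s^2/4\}.$$

Expanding $z^{\mathrm T}v$ in the $P_j$ shows that the point of this convex set nearest to $z$ has zeroth coordinate $z_0+F_\infty(s,z)$, where

$$F_\infty(s,z)=-\kappa\,(z_{p-1}-p^2s^2/4)_+ .$$

Suppose that $Z(x)/\epsilon\to z$. Then $\widehat b/\epsilon$ is bounded, and $\epsilon^{-2}\Lambda(\epsilon\beta)\to g(x_0)(\beta^{\mathrm T}Nz-\beta^{\mathrm T}N\beta/2)$ locally uniformly. Also $Y(x)/\epsilon$ tends to $\Pi_{s,0}(z)$ if $\tau<\infty$, and to $z_0$ if $\tau=\infty$, by (18). So for almost every $z$, and every choice of maximiser,

$$Z(x_0+ls)/\epsilon\to z\quad\Longrightarrow\quad R(x_0+ls)/\epsilon\to F_\tau(s,z).\tag{27}$$

For finite $\tau$, passing to the limit in (19) gives $|F_\tau(s,z)|\le C|z|^2/(1+s^2)$ for almost every $z$. The vector $\mathcal Z(s)$ has a nonsingular normal law that does not depend on $s$. So the second integral in (13) converges absolutely in mean.

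*Integration.* Put

$$U_1=\frac{\int gR}{g(x_0)\,l\epsilon},\qquad U_2=\frac{n^{-1}\sum_iR_{-i}(X_i)}{g(x_0)\,l\epsilon}.$$

Define $U_j^T$ by keeping only points with $|x-x_0|\le Tl$, and clipping $R/\epsilon$ and $R_{-i}/\epsilon$ at $\pm T^2$. By (15) and (19), $E|U_j-U_j^T|\le C/T$. The same bound holds for the corresponding truncation of the limit integral.

At distinct points $s_1,\dots,s_k$, the vectors $Z(x_0+ls_i)/\epsilon$ converge jointly. The limit is given by (25) if $\tau<\infty$. If $\tau=\infty$, the windows are eventually disjoint and the limit consists of independent copies of $\mathcal Z(0)$.

Write $(U_1^T)^k$ as a $k$-fold integral, and apply (27), the extended continuous mapping theorem and bounded convergence. For finite $\tau$, this shows that every $E\{(U_1^T)^ke^{i\lambda L_n}\}$ converges to its counterpart for the limit variables. Since $U_1^T$ is bounded, joint convergence in distribution follows. Letting $T\to\infty$, we obtain $U_1\to\int F_\tau(s,\mathcal Z(s))\,ds$ jointly with $L_n$.

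For $\tau=\infty$, the cases $k=1,2$ show that the variance of $U_1^T$ tends to zero. Hence, in probability,

$$U_1\to\int EF_\infty(s,\mathcal Z(0))\,ds=-\frac{8\kappa}{3p}\,E\{\mathcal Z_{p-1}(0)\}_+^{3/2}=-\kappa C_K .$$

Here we used $\mathcal Z_{p-1}(0)=\gamma_{p-1}^{-1}\int KP_{p-1}\,dW$ and $E\xi_+^{3/2}=2^{-1/4}\Gamma(5/4)/\sqrt\pi$.

It remains to compare $U_2^T$ with $U_1^T$. The diagonal terms of $E(U_2^T)^2$ contribute $O\{(nl)^{-1}\}=o(1)$. In the other terms, condition on $X_1=x_0+ls$ and $X_2=x_0+ls'$. In $E(U_1^TU_2^T)$, condition on $X_1$. Fixing or deleting two observations moves each $Z/\epsilon$ by $O(\epsilon)$, so the conditional limit laws are those above. By (27) and bounded convergence, $E(U_1^T)^2$, $E(U_1^TU_2^T)$ and $E(U_2^T)^2$ have the same limit. Thus $U_2-U_1\to0$ in probability.

Finally, $g(x_0)l\epsilon=(l/h)\{g(x_0)h/n\}^{1/2}$. For $\tau=\infty$, both $\int gY$ and $\epsilon^2$ are $o_p(l\epsilon)$. The remaining limits now follow from (22) and (23). So does (11), on passing to subsequences along which $\tau_n$ converges in $[0,\infty]$.

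### A.7 Proof of the remaining claims of Theorem 2.2

*Positive variance for even $p$.* The kernel $K_s^*$ reproduces polynomials of degree below $p$, so $\int_0^\infty K_s^*(y-s)y^{p-1}dy=s^{p-1}$. Integrating over $0\le s\le T$, with $T\ge3$, gives

$$\frac{T^p}p=\int_0^\infty y^{p-1}\chi_B(y)\,dy+\frac1p\int(T+u)^pK^*(u)\,du .$$

The last integral equals $T^p-P_p(0)$. Therefore $\int y^{p-1}\chi_B=P_p(0)/p$. This is nonzero, because $P_p$ is even and has simple zeros.

*Positive variance for odd $p$ and $\tau=0$.* By (12), $\chi$ is a nonzero multiple of the real part of the convolution of $K(\rho P_{p-1}-iP_p)$ with $s\mapsto(\rho+ips)^{-1}$. The Fourier transform of the first factor is a nonzero entire function. That of the second vanishes on one half-line and nowhere on the other. The convolution is thus a nonzero $L^2$ function with one-sided spectrum, so its real part is nonzero.

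*Tails for $\tau>0$.* The function $KP_{p-1}$ is even and nonzero. Choose $\omega>0$ such that

$$k_\omega=\gamma_{p-1}^{-1}\int K(u)P_{p-1}(u)\cos(\omega u)\,du\ne0 .$$

Let $Q_\lambda$ be the law obtained by adding $\lambda\cos(\omega y)1\{|y|\le\sqrt\lambda\}\,dy$ to $dW(y)$, and let $\lambda\to\infty$. By the Cameron–Martin formula, its relative entropy with respect to the law of $W$ is $O(\lambda^{5/2})$. The mean of $\int\chi\,dW$ under $Q_\lambda$ is $O(\lambda^{5/4})$.

Under $Q_\lambda$, the vector $\mathcal Z(s)$ is shifted by $O(\lambda)$. The shift vanishes for $|s|>\sqrt\lambda+1$. For $|s|<\sqrt\lambda-1$, its coordinate $p-1$ is $\lambda k_\omega\cos(\omega s)$.

We have $\lambda^{-1}\mathcal S_{s,\tau}=\mathcal S_{s,\lambda\tau}$, and $\mathcal S_{s\sqrt{\lambda\tau},\lambda\tau}$ converges to $\mathcal S_{s,\infty}$, as after (26). For $s\neq 0$ it follows that

$$\lambda^{-1}F_\tau(s\sqrt{\lambda\tau},\lambda z)\to F_\infty(s,z),$$

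locally uniformly in $z$. Also $|F_\tau(s,z)|\le C|z|$, since all the sets contain $0$. By dominated convergence,

$$\lambda^{-3/2}E_{Q_\lambda}\Xi_\tau=-\kappa\sqrt\tau\int_{|s|\le\tau^{-1/2}}\big\{k_\omega\cos(\omega s\sqrt{\lambda\tau})-p^2s^2/4\big\}_+ds+o(1).$$

The integral stays bounded away from zero. For $\alpha>1$, Jensen's inequality and the variational inequality for relative entropy now give

$$c\lambda^{3\alpha/2}\le E_{Q_\lambda}|\Xi_\tau|^\alpha\le C\lambda^{5/2}+\log E\exp(|\Xi_\tau|^\alpha).$$

So the last expectation is infinite for $\alpha>5/3$. Taking $\alpha<2$ shows that $\Xi_\tau$ is not normal. By Cramér's decomposition theorem, neither is its sum with an independent normal variable.

### A.8 Proof of Theorem 2.3

Taylor expansion of (6) gives $2\widehat D_{3n}=\int g(r-u_n)^2+O_p(\epsilon^3)$. We may discard terms that are $o_p(\epsilon^2h^{1/2})$. These include $\epsilon^3$, since $nh^2\to\infty$.

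The function $u_n$ lies in $V$ and has coefficients $O_p(n^{-1/2})$. For each fixed $w\in V$, $\int gYw=O_p(n^{-1/2})$. So $\int gu_n^2$ and $\int gYu_n$ are $O_p(\epsilon^2h)$.

By (15) and (19), the terms containing $R$ are $O_p(\epsilon^2h)$ for even $p$. For odd $p$ their order is

$$\epsilon^2\int\min(1,\delta_n/d^2)\le C\epsilon^2\delta_n^{1/2}.$$

This is negligible, because $nh^{2p+1}\to\infty$ means $\delta_n=o(h)$.

Let $\bar K(x,z)=K_h^*(z-x)-EK_h^*(X_1-x)$ and $Y^*(x)=\{ng(x)\}^{-1}\sum_i\bar K(x,X_i)$. By (24), $E(Y-Y^*)^2\le C\epsilon^2h^2/d^2$ on $[h,1-h]$. Elsewhere it is at most $C\epsilon^2$. Hence $E\int|Y^2-Y^{*2}|=O\{\epsilon^2h\log(1/h)\}$, and

$$2nh\,\widehat D_{3n}=\frac hn\sum_{i,j}M_n(X_i,X_j)+o_p(h^{1/2}),\qquad M_n(y,z)=\int_0^1\frac{\bar K(x,y)\bar K(x,z)}{g(x)}\,dx .$$

This is a statistic of Bickel–Rosenblatt type. Its diagonal part is $\int K^{*2}+O_p(h+n^{-1/2})$.

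For the rest we use Theorem 1 of Hall (1984). Let $M_n$ be a symmetric degenerate kernel, and put $\widetilde M_n(y,z)=EM_n(X_1,y)M_n(X_1,z)$. The theorem states that $\sum_{i<j}M_n(X_i,X_j)$ is asymptotically $N(0,n^2EM_n^2/2)$ provided that

$$\frac{E\widetilde M_n^2+n^{-1}EM_n^4}{(EM_n^2)^2}\to0,$$

where the kernels are evaluated at $(X_1,X_2)$. Here $|M_n(y,z)|\le C(1+h^{-1}1\{|y-z|\le2h\})$, so $EM_n^4=O(h^{-3})$ and $E\widetilde M_n^2=O(h^{-1})$. A change of variables gives $hEM_n^2\to\int(K^**K^*)^2$. The condition holds, and the null limit follows.

If $g\notin\mathcal F$ and $p\ge2$, Sect. A.3 gives $\widehat D_{3n}\to D>0$. For $p=1$ it gives the limit $\int\{g^*\log(g^*/f_G)-g^*+f_G\}$. This is positive unless $g^*=f_G$. That equality would imply $g\ge f_G$ and hence $g=f_G$, which is excluded. This completes the proof.
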